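# Sharp computational limits for the construction of optimal designs with small support

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how few support points a polynomial-time algorithm can give to a nearly optimal design measure for a linear model with $p$ parameters, $p$ being part of the input. For $D$-optimality, an exchange method is known to yield an $\epsilon$-optimal design with $p+\lceil p^2/\epsilon\rceil$ points. We prove that for $\epsilon=\delta p$, with $\delta$ fixed, the resulting factor $1+1/\delta$ cannot be reduced unless P = NP. More generally, for each fixed $\alpha\ge1$, the $D$-, $A$- and $E$-efficiencies that known methods guarantee with $\alpha p$ points,

$$\mathrm e^{-1}\Big(\frac{\alpha}{\alpha-1}\Big)^{\alpha-1},\qquad 1-\frac1\alpha,\qquad \Big(1-\frac1{\sqrt\alpha}\Big)^2,$$

cannot be increased by any constant unless P = NP. These worst-case statements hold even when the regressors are polynomials on an interval, an optimal design is supplied, and a saturated optimal design is known to exist. It follows that $\sqrt{\mathrm e}$ is the best base for the approximation factor of the maximum subdeterminant and largest simplex problems, again unless P = NP.

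## 1 Introduction and motivation

A nonsingular design for a linear model with $p$ parameters has at least $p$ support points, and Carathéodory's theorem provides an optimal design with at most $p(p+1)/2$ points. When the optimal design is not unique, one would like to choose one with few points. Pronzato and Zhigljavsky (2014) construct designs on a compact set that are $\epsilon$-optimal, in the sense that all directional derivatives of the criterion are smaller than $\epsilon$. They close their paper by asking for an algorithm that returns an $\epsilon$-optimal design with minimal support. We determine how much of this can be achieved in polynomial time. Three groups of earlier results bear on the question.

(i) *Structural results* identify models that admit saturated optimal designs, that is, optimal designs with $p$ points; see Yang (2010) and Dette and Melas (2011). They rely on properties of Chebyshev systems.

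(ii) *Rounding and exchange methods* apply to every model and produce $N$-point designs with an efficiency guaranteed in terms of $N/p$. See Nikolov (2015) and Singh and Xie (2020) for $D$-optimality, Nikolov et al. (2022) for $A$-optimality, Allen-Zhu et al. (2021) for general criteria, and Madan et al. (2019) for the exchange method of Fedorov (1972). Lau et al. (2025) treat the $D$-, $A$- and $E$-criteria together. These guarantees do not improve when the model happens to have a saturated optimal design.

(iii) *Hardness results* go back to Welch (1982). For $N=p$, the best $D$-efficiency is NP-hard to approximate within some constant factor (Di Summa et al., 2015; see also Koutis, 2006, and Çivril and Magdon-Ismail, 2013). The same holds for $A$-efficiency (Nikolov et al., 2022). Bansal and Xu (2026) consider designs under partition constraints. To our knowledge, no hardness result matching the guarantees in (ii) was available, even for $N=p$.

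The aim of this paper is to close the gap between (ii) and (iii) for the three criteria and every fixed ratio $N/p$. The guarantees in (ii) turn out to be the best possible unless P = NP. The promise that a saturated optimal design exists is thus of no help in the worst case.

Our reduction follows the plan used by Feige (1998) for maximum coverage, with random orthonormal bases in place of partitions. Two difficulties are specific to design. Each point contributes a matrix of rank one, so that a design may use any small part of a basis, with arbitrary weights. Also, the criteria are not sums of local terms. We show that every design with small support then behaves like a Gaussian matrix with dependent entries. Using the comparison theorem of Bandeira et al. (2023), we prove that such a matrix is asymptotically no better, for the three criteria, than one with i.i.d. entries. The thresholds are therefore those of the Marchenko–Pastur law.

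Section 2 states the problem and the main theorem, which is proved in Sect. 3. Consequences are drawn in Sect. 4, and Sect. 5 lists open questions. Two technical arguments are placed in the appendices.

## 2 Notation and problem statement

Let $\mathscr X$ be compact and $f:\mathscr X\to\mathbb R^p$ continuous, $p\ge2$. A design is a probability measure $\xi$ on $\mathscr X$, with information matrix

$$M(\xi)=\int f(x)f^\top(x)\,\xi(dx).$$

We consider the criteria $\det^{1/p}(M)$, $1/\mathrm{trace}(M^{-1})$ and $\lambda_{\min}(M)$. The efficiencies $\mathscr E_D(\xi)$, $\mathscr E_A(\xi)$ and $\mathscr E_E(\xi)$ are their values at $M(\xi)$ divided by their maxima over all designs. The directional derivative of $\log\det M(\cdot)$ at $\xi$ towards the point $x$ is

$$F(\xi,x)=f^\top(x)M^{-1}(\xi)f(x)-p,$$

and a nonsingular design $\xi$ is called $\epsilon$-optimal when $\max_xF(\xi,x)<\epsilon$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the operator, Frobenius and trace norms, and $\preceq$ is the Loewner order. We write $[n]=\{1,\dots,n\}$.

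For $\alpha\ge1$, set

$$\beta_D(\alpha)=\mathrm e^{-1}\Big(\frac{\alpha}{\alpha-1}\Big)^{\alpha-1},\qquad \beta_A(\alpha)=1-\frac1\alpha,\qquad \beta_E(\alpha)=\Big(1-\frac1{\sqrt\alpha}\Big)^2,$$

with $\beta_D(1)=1/\mathrm e$.

A *standard instance* consists of

- a vector $f$ of $p$ polynomials, given by their lists of rational coefficients, with $\|f(x)\|\le1$ on $\mathscr X=[0,1]$;
- a finitely supported design $\xi^\circ$, with rational points and weights, such that $M(\xi^\circ)=I_p/p$.

Every design then has $\mathrm{trace}\,M(\xi)\le1$, so that $\xi^\circ$ is optimal for all three criteria. With $A=pM(\xi)$ we have

$$\mathscr E_D(\xi)=\det{}^{1/p}(A),\qquad \mathscr E_A(\xi)=p/\mathrm{trace}(A^{-1}),\qquad \mathscr E_E(\xi)=\lambda_{\min}(A).\tag{1}$$

The only remaining task is to reduce the support. The following guarantees are known. They are not specific to standard instances.

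**Theorem 1** *Consider a standard instance.*

*(i) An $\epsilon$-optimal design with at most $p+\lceil p^2/\epsilon\rceil$ points can be found in time polynomial in the input length and $1/\epsilon$.*

*(ii) For $N\ge p$ and $\phi\in\{D,A,E\}$, a design with at most $N$ points and $\mathscr E_\phi\ge\beta_\phi(N/p)$, up to any fixed tolerance, can be found in time polynomial in the input length and $N$.*

Part (i) is essentially in Madan et al. (2019); the argument is recalled in Appendix A. For (ii), the rounding procedures of Lau et al. (2025) attain the respective efficiencies

$$\Big[\frac{N!}{(N-p)!\,N^p}\Big]^{1/p},\qquad \frac{N-p+1}{N},\qquad \Big(1-\sqrt{\frac{p-1}{N}}\Big)^2,$$

each of which is at least $\beta_\phi(N/p)$. Our main result is the converse.

**Theorem 2** *Fix $\alpha\ge1$ and $\eta>0$. It is NP-hard, under deterministic polynomial-time reductions, to distinguish between the following two kinds of standard instances.*

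*(a) Some design with $p$ support points has information matrix $I_p/p$.*

*(b) Every design $\xi$ with at most $\alpha p$ support points, whatever its weights, satisfies*

$$\mathscr E_\phi(\xi)\le\beta_\phi(\alpha)+\eta\qquad\text{for }\phi=D,A,E.$$

*The same holds when the design space is a finite list of rational unit vectors in $\mathbb R^p$ and $f(x)=x$.*

## 3 Reduction from satisfiability

Call $\psi:[0,\infty)\to[0,1]$ a *test function* if it is non-increasing and $y\mapsto\psi(y^2)$ is Lipschitz. For a $p\times p$ matrix $A\succeq0$, write $\langle\psi,A\rangle=p^{-1}\mathrm{trace}\,\psi(A)$.

Throughout this section we fix $\alpha\ge1$, $\eta\in(0,1)$ and a finite set $\Psi$ of test functions, with a common Lipschitz constant $B\ge1$ in the above sense. Eigenvalue interlacing and Mirsky's inequality for singular values give, for $\psi\in\Psi$,

$$|\langle\psi,A\rangle-\langle\psi,A'\rangle|\le\frac{\mathrm{rank}(A-A')}{p},\qquad |\langle\psi,XX^\top\rangle-\langle\psi,X'X'^\top\rangle|\le\frac{B\,\|X-X'\|_F}{\sqrt p}.\tag{2}$$

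We shall use the constants

$$T=\frac1\eta,\qquad\theta=\frac{\eta^2}{B^2},\qquad k=\Big\lceil\frac2\theta\Big\rceil,\qquad\Lambda=\frac{\alpha k}{\eta},\qquad\gamma=\frac{\theta^2}{Tk\Lambda^2}.\tag{3}$$

A block size $s$ will be chosen last. All $o(\cdot)$ terms refer to $s\to\infty$ and are uniform in the input formula and in the design.

### 3.1 Construction of the model

We start from the following consequence of the PCP theorem and of parallel repetition (Raz, 1998); see Feige (1998, Sect. 2). For every sufficiently large fixed integer $u$, a 3-CNF formula can be transformed in polynomial time into a simple bipartite graph on $V\cup W$, with degrees $3^u$ on $V$ and $5^u$ on $W$. Each edge $wv$ carries a map $\pi_{wv}:[L]\to[L']$, where $L=7^u$ and $L'=2^u$, and:

- if the formula is satisfiable, there are labels $a(v)\in[L]$ and $b(w)\in[L']$ such that $\pi_{wv}(a(v))=b(w)$ on every edge;
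- otherwise, for any choice of labels, this equality holds on at most a fraction $\gamma$ of the edges.

Here $v$ is a $u$-tuple of clauses, a label of $v$ is a satisfying assignment of each of these clauses, and $\pi_{wv}$ reads one variable in each. Choose independently in each clause one of the four assignments that make an odd number of literals true. This defines a distribution $q_v$ on $[L]$ whose image under every $\pi_{wv}$ is uniform on $[L']$.

Fix such a $u$ with $5^u\ge k$. A *group* $g=(w;v_1,\dots,v_k)$ consists of a vertex $w\in W$ and an ordered list of $k$ distinct neighbours of $w$. We write $v\in g$ for the members of the list and put $\pi_{gv}=\pi_{wv}$. Let $\mathscr G$ be the set of groups. Every $v\in V$ belongs to the same number $\Delta$ of groups. This number is a constant, and $\Delta|V|=k|\mathscr G|$.

If the formula is unsatisfiable, then any numbers $x_{va}\ge0$ with $\sum_ax_{va}\le\Lambda$ for all $v$ satisfy

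$$\sum_{g\in\mathscr G}\ \sum_{\substack{v,v'\in g\\ v\ne v'}}\ \sum_{\pi_{gv}(a)=\pi_{gv'}(a')}x_{va}\,x_{v'a'}\ \le\ \gamma\Lambda^2k^2|\mathscr G|.\tag{4}$$

Indeed, fix labels on $V$. The probability that two distinct random neighbours of $w$ have the same projected label is at most the largest fraction of neighbours sharing one projected label. The average of this fraction over $w$ is at most $\gamma$. Inequality (4) follows by labelling the vertices independently, with $v$ receiving $a$ with probability at least $x_{va}/\Lambda$.

The regression vectors are defined in three steps.

**Step 1)** Put $m=ks$, $r=\Delta s$ and $p=m|\mathscr G|=r|V|$. Split $\mathbb R^p$ into blocks of size $m$ indexed by the groups. For each $v$, split $\mathbb R^r$ into blocks of size $s$ indexed by the groups containing $v$.

**Step 2)** For each $g\in\mathscr G$ and $b\in[L']$, take $O_{gb}\in SO(m)$ and split its columns into $k$ matrices $O^v_{gb}$ of size $m\times s$, one for each $v\in g$. For each $v\in V$ and $a\in[L]$, take $H_{va}\in SO(r)$. Denote by $h^g_{vai}\in\mathbb R^s$ the block $g$ of its $i$-th column.

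**Step 3)** For $v\in V$, $a\in[L]$ and $i\in[r]$, define $f_{vai}\in\mathbb R^p$ by

$$\text{block } g\text{ of }f_{vai}=\begin{cases}O^v_{g,\pi_{gv}(a)}\,h^g_{vai}&\text{if }v\in g,\\ 0&\text{otherwise.}\end{cases}$$

This gives $Lp$ unit vectors. The rotation $H_{va}$ spreads each of them over all the groups containing $v$, which prevents a design from choosing the label of $v$ separately in each group.

For weights $t=(t_{vai})\ge0$, write $A(t)=\sum t_{vai}f_{vai}f_{vai}^\top$. The matrix $P_{va}=\sum_if_{vai}f_{vai}^\top$ is a block-diagonal projection of rank $r$. Its block at $g\ni v$ is $O^v_{gb}(O^v_{gb})^\top$, with $b=\pi_{gv}(a)$, and its other blocks vanish. Hence

$$\sum_{v,a}P_{va}\preceq kL\,I_p.\tag{5}$$

**Lemma 1** *For any choice of rotations, the weights $t_{vai}=q_v(a)$ sum to $p$ and give $A(t)=I_p$. If the formula is satisfiable, then $p$ of the vectors $f_{vai}$ form an orthonormal basis.*

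*Proof.* We have $\sum_{v\in g}O^v_{gb}(O^v_{gb})^\top=I_m$ for every $b$. Averaging over $b$ gives the first statement. For labels that satisfy all edges, the same identity gives $\sum_vP_{v,a(v)}=I_p$, and this sum involves $r|V|=p$ vectors. ∎

### 3.2 Bounds for Gaussian matrices with dependent entries

Call a finite family of real $p\times N$ matrices $B_l$ *admissible* if $N\le\alpha p$ and $\sum_l\|B_l\|_F^2\le p$. Define the mutually adjoint positive maps

$$S(Q)=\sum_lB_lQB_l^\top,\qquad S^*(R)=\sum_lB_l^\top RB_l.$$

The *free model* of the family is $Y=\sum_lB_l\otimes\mathsf s_l$, where the $\mathsf s_l$ are free standard semicircular elements of a von Neumann algebra with trace $\tau$. Write $\mathsf E=\mathrm{id}\otimes\tau$, and let $\mu$ be the spectral distribution of $YY^*$ under $p^{-1}\mathrm{trace}\otimes\tau$. For $w\in\mathbb C\setminus[0,\infty)$, put

$$R(w)=\mathsf E[(YY^*-w)^{-1}],\qquad Q(w)=I-\mathsf E[Y^*(YY^*-w)^{-1}Y]=-w\,\mathsf E[(Y^*Y-w)^{-1}].$$

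These matrices satisfy

$$S(Q(w))\,R(w)=I+wR(w),\qquad [I+S^*(R(w))]\,Q(w)=I.\tag{6}$$

Indeed, for self-adjoint matrices $C_l$ and $\mathrm{Im}\,\zeta>0$, the matrix $G=\mathsf E[(\zeta-\sum C_l\otimes\mathsf s_l)^{-1}]$ solves $\zeta G=I+\sum C_lGC_lG$ (Lehner, 1999; Haagerup and Thorbjørnsen, 2005). Take

$$C_l=\begin{pmatrix}0&B_l\\ B_l^\top&0\end{pmatrix},\qquad w=\zeta^2.$$

Then $G=\mathrm{diag}(-\zeta R,Q/\zeta)$, which gives (6).

For a test function $\psi$, let

$$J(\psi)=\inf\int\psi\,d\mu,$$

the infimum being over admissible families of all sizes.

**Lemma 2** *Let $X=\sum_l z_lB_l$, with an admissible family $(B_l)$ and independent standard normal variables $z_l$. Suppose that $\|\mathbb E XX^\top\|\le\sigma^2$, $\|\mathbb E X^\top X\|\le\sigma^2$, and $\mathrm{var}[\mathrm{trace}(U^\top X)]\le\nu^2\|U\|_F^2$ for all $U$. Then*

$$\mathbb E\langle\psi,XX^\top\rangle\ge J(\psi)-\kappa,$$

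*where $\kappa$ depends only on $\alpha,\psi,\sigma,\nu$ and tends to zero with $\nu$.*

*Proof.* Bandeira et al. (2023, Theorem 2.7) compare the normalized $L^{2j}$-norms of $\sum z_lC_l$ and $\sum C_l\otimes\mathsf s_l$. They differ by at most $2j^{3/4}(\sigma_0\nu_0)^{1/2}$, where $\sigma_0^2=\|\sum C_l^2\|$ and $\nu_0^2$ is the norm of the covariance matrix of the entries of $\sum z_lC_l$.

Here $\sigma_0\le\sigma$, $\nu_0\le\sqrt2\,\nu$ and $p+N\le(1+\alpha)p$. Along any sequence with $\nu\to0$, each moment of the mean spectral distribution of $XX^\top$ therefore differs from that of $\mu$ by a quantity tending to zero. The measures $\mu$ are supported in $[0,4\sigma^2]$. By the method of moments, every subsequence has a further subsequence along which both distributions converge weakly to the same limit. The result follows since $\psi$ is bounded and continuous. ∎

The number of columns, which will be the number of support points, enters the lower bounds on $J$ through the next inequality.

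**Lemma 3** *Consider an admissible family. Let $R\succeq0$ have eigenvalues $\rho_j$ and orthonormal eigenvectors $u_j$, and let $Q=[I+S^*(R)]^{-1}$. Then, for all $y\ge0$,*

$$\sum_{j=1}^p(1+\sqrt{y\rho_j})^2\,u_j^*S(Q)u_j\le p\,(1+\alpha y).\tag{7}$$

*Proof.* Let $\omega_i$ and $e_i$ be the eigenvalues and orthonormal eigenvectors of $S^*(R)$, and put $c_{ji}=\sum_l|u_j^*B_le_i|^2$. Then

$$\sum_{j,i}c_{ji}\le p,\qquad\sum_jc_{ji}\rho_j=\omega_i,\qquad u_j^*S(Q)u_j=\sum_i\frac{c_{ji}}{1+\omega_i}.$$

For $\omega>0$, the Cauchy–Schwarz inequality gives $(1+\sqrt{y\rho})^2\le(1+\omega)(1+y\rho/\omega)$. Therefore

$$\sum_jc_{ji}\,\frac{(1+\sqrt{y\rho_j})^2}{1+\omega_i}\le\sum_jc_{ji}+y.$$

This also holds when $\omega_i=0$, since then $c_{ji}\rho_j=0$ for all $j$. Sum over the $N\le\alpha p$ values of $i$. ∎

Let $\mu_\alpha$ be the Marchenko–Pastur law with mean one and ratio $1/\alpha$; see Bai and Silverstein (2010). For $z>0$, the number $G_\alpha(z)=\int(\lambda+z)^{-1}\mu_\alpha(d\lambda)$ is the positive solution of

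$$zG+\frac{G}{1+G/\alpha}=1.\tag{8}$$

Moreover, $1/G_\alpha(z)\to\beta_A(\alpha)$ as $z\to0$, and $\int\log\lambda\,\mu_\alpha(d\lambda)=\log\beta_D(\alpha)$.

**Lemma 4** *Every admissible family satisfies:*

*(i) $\int(\lambda+z)^{-1}\mu(d\lambda)\ge G_\alpha(z)$ for all $z>0$;*

*(ii) $\mu([0,\lambda_1])\ge c(\alpha,\lambda_1)>0$ for all $\lambda_1>\beta_E(\alpha)$, with a constant that does not depend on the family.*

*Proof.* (i) Apply Lemma 3 to $R=R(-z)$, which is positive definite. By (6), $Q=Q(-z)$ and $u_j^*S(Q)u_j=1/\rho_j-z$. The function

$$\rho\mapsto(1/\rho-z)(1+\sqrt{y\rho})^2=1/\rho+2\sqrt{y/\rho}+y-z-2z\sqrt{y\rho}-zy\rho$$

is convex. Put $\bar\rho=p^{-1}\sum\rho_j=\int(\lambda+z)^{-1}\mu(d\lambda)$. Jensen's inequality and (7), with $y=\bar\rho/\alpha^2$, give

$$(1/\bar\rho-z)(1+\bar\rho/\alpha)^2\le1+\bar\rho/\alpha.$$

Thus $z\bar\rho+\bar\rho/(1+\bar\rho/\alpha)\ge1$. The left-hand side of (8) increases with $G$, so $\bar\rho\ge G_\alpha(z)$.

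Part (ii) is needed only for $E$-optimality and is proved in Appendix B. ∎

### 3.3 From random rotations to Gaussian matrices

Call a weight vector $t$ *regular* if

- $0\le t_{vai}\le T$ and $\sum t_{vai}\le p$;
- at most $\alpha p$ weights are nonzero;
- at most $\Lambda r$ weights are nonzero at each vertex $v$.

**Lemma 5** *Suppose that the formula is unsatisfiable and that all rotations are independent and Haar distributed. If $s$ exceeds a constant independent of the formula, then every fixed regular $t$ satisfies*

$$\mathbb E\langle\psi,A(t)\rangle\ge J(\psi)-4\eta,\qquad\psi\in\Psi.$$

*Proof.* Write $A(t)=XX^\top$, where $X$ has a column $\sqrt{t_{vai}}\,f_{vai}$ for each nonzero weight. Let $n_{va}$ be the number of columns belonging to $(v,a)$, and put $x_{va}=n_{va}/r$. Call $(v,a)$ *heavy* if $x_{va}>\theta$, and *light* otherwise. Say that $v\in g$ *claims* the pair $(g,b)$ if $b=\pi_{gv}(a)$ for some heavy $(v,a)$.

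We use the following coupling. If $\Gamma$ is an $n'\times n$ matrix with independent $\mathcal N(0,1/n')$ entries and $n<n'$, then $\Gamma=H(\Gamma^\top\Gamma)^{1/2}$. The factor $H$ is independent of $\Gamma^\top\Gamma$ and is distributed as $n$ columns of a Haar rotation. Since $(\sqrt\lambda-1)^2\le(\lambda-1)^2$,

$$\mathbb E(\Gamma-H)^\top(\Gamma-H)\preceq\mathbb E(\Gamma^\top\Gamma-I)^2=\frac{n+1}{n'}\,I.\tag{9}$$

We modify $X$ five times. The *cost* of a modification is the expected squared Frobenius norm of the change.

(1) In each column $(v,a,i)$, set block $g$ to zero if $(g,\pi_{gv}(a))$ is claimed by a vertex other than $v$. We have $\mathbb E\|h^g_{vai}\|^2=1/\Delta$ and $\sum_it_{vai}\le Trx_{va}$. The indicator that $(v',a')$ is heavy is at most $x_{v'a'}/\theta$. By (4) and (3), the cost is at most

$$\frac{Tr}{\Delta\theta}\,\gamma\Lambda^2k^2|\mathscr G|=\frac{Tk\Lambda^2\gamma}{\theta}\,p=\theta p.$$

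Each remaining block is of one of two kinds. It is *owned* if its pair $(g,\pi_{gv}(a))$ is claimed by $v$ alone. It is *unclaimed* if no vertex claims this pair, in which case $(v,a)$ is light.

(2) For each light $(v,a)$, use the coupling to replace the $n_{va}$ columns of $H_{va}$ that occur in $X$ by a Gaussian matrix $\Gamma_{va}$. A column of $H_{va}$ enters the corresponding column of $X$ through a contraction multiplied by $\sqrt{t_{vai}}$. By (9), the cost is at most $(\theta+1/r)p$. The row blocks $\Gamma^g_{va}$, of size $s\times n_{va}$, are now independent.

(3) If $\Gamma^g_{va}$ occurs in owned blocks and $\|\Gamma^g_{va}\|>3$, replace it by zero. The usual tail bound for the norm of a Gaussian matrix shows that this has probability at most $\mathrm e^{-r/2}$. By the Cauchy–Schwarz inequality, the cost is $o(p)$.

(4) For each pair $(g,b)$ claimed by a single vertex $v$, use the coupling to replace $O^v_{gb}$ by an $m\times s$ Gaussian matrix $\Gamma'_{gb}$. After (1), no other part of $O_{gb}$ occurs in $X$. The vectors multiplied by $O^v_{gb}$ are independent of it and of $\Gamma'_{gb}$. By (9), the cost is at most $(s+1)p/m\le2p/k\le\theta p$.

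Let $\mathscr F$ be the $\sigma$-field generated by the heavy $H_{va}$, the $O_{gb}$ of unclaimed pairs, and the $\Gamma^g_{va}$ that occur in owned blocks. Given $\mathscr F$, the modified matrix is a sum $X_1+X_2$ of independent centred Gaussian matrices. The owned blocks form $X_1$, which is linear in the $\Gamma'_{gb}$. The unclaimed blocks form $X_2$, which is linear in the remaining $\Gamma^g_{va}$.

(5) Put $\Sigma=\mathbb E[\|X_1+X_2\|_F^2\mid\mathscr F]$, and multiply $X_1+X_2$ by $\min\{1,\sqrt{p/\Sigma}\}$. A heavy column contributes at most $t_{vai}$ to $\Sigma$. The light columns contribute at most $t_{vai}Z_{vai}$, where the $Z_{vai}$ are independent, with mean at most $1$ and variance at most $2/r$. The cost is therefore

$$\mathbb E(\sqrt\Sigma-\sqrt p)_+^2\le\mathbb E(\Sigma-p)_+\le\sqrt{2Tp/r}=o(p).$$

Denote the final matrix by $\tilde X$. The triangle inequality gives

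$$(\mathbb E\|X-\tilde X\|_F^2)^{1/2}\le(3\sqrt\theta+o(1))\sqrt p.\tag{10}$$

Given $\mathscr F$, the matrix $\tilde X$ is Gaussian with an admissible family of coefficients. We check the other hypotheses of Lemma 2, with all moments conditional on $\mathscr F$.

The row block $g$ of $X_1$ is $\sum_b\Gamma'_{gb}K_{gb}$, where $K_{gb}$ has $s$ rows and is $\mathscr F$-measurable. The nonzero part of $K_{gb}$ consists of at most $L$ matrices of norm at most $3\sqrt T$ placed side by side, so $\|K_{gb}\|^2\le9TL$. For fixed $g$, different $K_{gb}$ occupy disjoint sets of columns. Each column is occupied for at most $\Delta$ pairs $(g,b)$. It follows that

$$\|\mathbb EX_1X_1^\top\|=\max_g\frac1m\sum_b\|K_{gb}\|_F^2\le9TLL',\qquad \|\mathbb EX_1^\top X_1\|=\Big\|\sum_{g,b}K_{gb}^\top K_{gb}\Big\|\le9TL\Delta.$$

If $U_g$ denotes the row block $g$ of $U$, we also have

$$\mathrm{var}[\mathrm{trace}(U^\top X_1)]=\frac1m\sum_{g,b}\|U_gK_{gb}^\top\|_F^2\le\frac{9TL}m\|U\|_F^2.$$

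The columns of $X_2$ are independent, and column $(v,a,i)$ has covariance at most $(T/r)P_{va}$. By (5), the three corresponding bounds for $X_2$ are $TkL$, $T$ and $(T/r)\|U\|_F^2$.

Lemma 2 thus applies to $\tilde X$ with a constant $\sigma$ and with $\nu^2=O(1/s)$. It gives $\mathbb E\langle\psi,\tilde X\tilde X^\top\rangle\ge J(\psi)-o(1)$. Since $B\sqrt\theta=\eta$, the result follows from (2) and (10). ∎

### 3.4 From random rotations to fixed rotations

In Lemma 5 the weights are chosen before the rotations. The next lemma removes this restriction and makes the construction deterministic.

**Lemma 6** *For every sufficiently large fixed $s$, rational rotations can be assigned to any formula in deterministic polynomial time so that*

$$|\langle\psi,A(t)\rangle-\mathbb E\langle\psi,A(t)\rangle|\le\eta$$

*for all $\psi\in\Psi$ and all $t$ with entries in $[0,T]$. The expectation refers to independent Haar rotations.*

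*Proof.* By (5), the spectrum of $A(t)$ lies in $[0,TkL]$. Approximate each $\psi\in\Psi$ within $\eta/4$ on this interval by a polynomial $\chi$ of degree at most $n$, where $n$ does not depend on $s$. Then $p^{-1}\mathrm{trace}\,\chi(A(t))$ is the average over $g$ of

$$\Phi_g(t)=m^{-1}\,\mathrm{trace}[\text{diagonal block }g\text{ of }\chi(A(t))].$$

It is enough to ensure that $|\Phi_g(t)-\mathbb E\Phi_g(t)|\le\eta/2$ for all $g$, $t$ and $\chi$.

Consider the incidence graph on $V\cup\mathscr G$, whose degrees are $\Delta$ and $k$. The quantity $\Phi_g(t)$ involves only rotations and weights attached to the ball of radius $2n$ around $g$. Colour the nodes greedily, with a bounded number of colours, so that distinct nodes at distance at most $4n$ have different colours.

Form a *library* containing, for each colour, $L'$ matrices in $SO(m)$ and $L$ matrices in $SO(r)$. Give each node the matrices of its colour. If the library is drawn from Haar measure, the rotations within each ball are independent, so $\Phi_g(t)$ has the expectation in the statement. The number of possible balls, including their orderings, maps and colours, is bounded independently of $s$ and of the formula.

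Fix one such ball. The function $m\Phi_g$ is a sum of a bounded number of traces. Each is the trace of a product of boundedly many matrices of size $O(s)$ and bounded norm, namely blocks of rotations and diagonal matrices of weights. Hence $\Phi_g$ is $O(s^{-1/2})$-Lipschitz in the rotations for the Frobenius metric, and $O(1)$-Lipschitz in $t$ for the maximum norm.

On a product of groups $SO(n_i)$ with all $n_i\ge s$, a $1$-Lipschitz function deviates from its mean by more than $y$ with probability at most $2\exp(-csy^2)$, for an absolute $c>0$ (Meckes, 2019, Theorem 5.17). For each $t$ we thus have

$$\Pr\{|\Phi_g(t)-\mathbb E\Phi_g(t)|>\eta/8\}\le2\exp(-c's^2).$$

The ball carries $O(s)$ weights, so a grid of constant mesh for these weights has $\exp(O(s))$ points. A union bound over the grid, the possible balls and the polynomials shows that, for large $s$, some library makes all deviations at most $\eta/4$, uniformly in $t$.

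Rational matrices are dense in the special orthogonal group, by the Cayley transform. Some rational library therefore makes all deviations at most $\eta/2$. It is a finite object independent of the formula, and we include it in the description of the reduction. ∎

### 3.5 From a finite set to an interval

**Lemma 7** *Given rational unit vectors $f_1,\dots,f_\ell\in\mathbb R^p$, $\ell\ge2$, put $x_j=(2j-1)/(2\ell)$. One can compute in polynomial time a vector $f$ of rational polynomials such that $f(x_j)=f_j$ and $\|f\|\le1$ on $[0,1]$, and*

$$f(x)f^\top(x)\preceq f_jf_j^\top+3\cdot2^{-\ell}I_p$$

*whenever $x_j$ is a node nearest to $x\in[0,1]$.*

*Proof.* Take $f=\sum_jh_jf_j$, with

$$h_j(x)=[1-(x-x_j)^2]^{100\ell^4}\prod_{i\ne j}\Big[1-\frac{(x-x_j)^2}{(x_i-x_j)^2}\Big]^2.$$

Then $h_j\ge0$, $h_j(x_j)=1$ and $h_j(x_i)=0$ for $i\ne j$. Let $y=|x-x_j|\le1/(2\ell)$. All factors of $h_j(x)$ lie in $[0,1]$, so $h_j(x)\le1-y^2$.

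Now let $i\neq j$. The leading factor of $h_i(x)$ is at most $\mathrm e^{-25\ell^2}$. In the product, the bracket that vanishes at $x_j$ has modulus at most $3\ell y$, and the others have modulus at most $\ell^2$. Thus

$$\sum_{i\ne j}h_i(x)\le9\ell^{4\ell}\mathrm e^{-25\ell^2}y^2\le2^{-\ell}y^2.$$

This gives $\|f(x)\|\le1$ and $\|f(x)-h_j(x)f_j\|\le2^{-\ell}$, from which the matrix inequality follows. ∎

### 3.6 Proof of Theorem 2

Take $s$ large, choose the rotations by Lemma 6, and apply Lemma 7 to the $\ell=Lp$ vectors $f_{vai}$. Lemma 1 supplies the design $\xi^\circ$, so we obtain a standard instance in deterministic polynomial time. It also shows that (a) holds when the formula is satisfiable.

Suppose that the formula is unsatisfiable, and let $\xi$ have at most $\alpha p$ support points. Write $A=pM(\xi)$. Move each point to a nearest node and multiply the weights by $p$. This gives a vector $t$ with sum $p$ and at most $\alpha p$ nonzero entries, such that

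$$A\preceq A(t)+3p\,2^{-\ell}I_p.$$

Test functions are non-increasing and uniformly continuous, and $\ell\ge p\ge s$. Hence $\langle\psi,A\rangle\ge\langle\psi,A(t)\rangle-\eta$ for large $s$.

Next make $t$ regular. Delete the weights larger than $T$, of which there are at most $p/T=\eta p$. Delete also all weights at vertices carrying more than $\Lambda r$ nonzero weights. There are at most $\alpha p/(\Lambda r)$ such vertices, and the vectors of each are supported on $\Delta m=kr$ coordinates. These vectors therefore span a space of dimension at most $\alpha kp/\Lambda=\eta p$. Altogether $A(t)$ changes by a matrix of rank at most $2\eta p$. From (2) and Lemmas 5 and 6,

$$\langle\psi,A\rangle\ge J(\psi)-8\eta\qquad\text{for all }\psi\in\Psi.\tag{11}$$

Denote the tolerance in Theorem 2 by $\eta_0$. We choose three test functions in terms of $\alpha$ and $\eta_0$, and then take $\eta$ in (11) small enough.

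*$A$-optimality.* Take $\psi(\lambda)=z/(\lambda+z)$. By Lemma 4(i),

$$p^{-1}\mathrm{trace}(A^{-1})\ge G_\alpha(z)-8\eta/z.$$

Choosing $z$ and then $\eta$ small gives $\mathscr E_A(\xi)\le\beta_A(\alpha)+\eta_0$, by (1).

*$D$-optimality.* For $0<z_0<z_1$, take

$$\psi(\lambda)=\frac1{\log(z_1/z_0)}\int_{z_0}^{z_1}\frac{dz}{\lambda+z}.$$

Since $\mathrm{trace}\,A\le p$, we have $p^{-1}\log\det(A+z_1I)\le\log(1+z_1)$. Lemma 4(i) and (11) yield

$$\log\mathscr E_D(\xi)\le\frac1p\log\det(A+z_0I)\le\log(1+z_1)-\int\log\frac{\lambda+z_1}{\lambda+z_0}\,\mu_\alpha(d\lambda)+8\eta\log\frac{z_1}{z_0}.$$

As $z_0\to0$ and $z_1\to\infty$, the first two terms on the right together tend to $\log\beta_D(\alpha)$. Choosing $z_0,z_1$ and then $\eta$ gives $\mathscr E_D(\xi)\le\beta_D(\alpha)+\eta_0$.

*$E$-optimality.* Let $\psi$ equal $1$ up to $\beta_E(\alpha)+\eta_0/2$, vanish from $\beta_E(\alpha)+\eta_0$ on, and be linear in between. By Lemma 4(ii), $J(\psi)>0$. If $8\eta<J(\psi)$, then (11) forces $A$ to have an eigenvalue below $\beta_E(\alpha)+\eta_0$.

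This proves (b). The statement for finite design spaces is obtained by omitting Lemma 7. ∎

## 4 Consequences

### 4.1 Designs with minimal support

**Corollary 1** *Fix $\delta>0$ and $1\le\alpha<1+1/\delta$. Unless P = NP, no polynomial-time algorithm returns a $(\delta p)$-optimal design with at most $\alpha p$ points for every standard instance that has a saturated optimal design.*

*Proof.* Integrating $F(\xi,\cdot)$ against $\xi^\circ$ gives

$$\max_xF(\xi,x)\ge p/\mathscr E_A(\xi)-p.$$

A $(\delta p)$-optimal design therefore has $\mathscr E_A(\xi)>1/(1+\delta)$, and $1/(1+\delta)>\beta_A(\alpha)$. The $A$-efficiency of a rational design can be computed exactly. Running the algorithm for its allotted time and checking its output would thus distinguish (a) from (b) in Theorem 2, for $\eta$ small enough. ∎

Together with Theorem 1(i), this answers the question of Pronzato and Zhigljavsky (2014) for polynomial-time algorithms and $\epsilon=\delta p$. On this scale their bound on $D$-efficiency equals $1-\delta$. A support of $(1+1/\delta)p+1$ points can always be reached, and no smaller multiple of $p$ can be guaranteed, even when $p$ points suffice.

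Since $\delta$ is arbitrary, no polynomial-time algorithm returns an optimal design whose support is within a constant factor of the minimum, unless P = NP. The same holds for $\epsilon$-optimal designs with any prescribed $\epsilon=o(p)$.

Table 1 gives some values of the efficiency thresholds.

| $\alpha$ | 1 | 2 | 4 | 10 |
|---|---|---|---|---|
| $\beta_D(\alpha)$ | 0.368 | 0.736 | 0.872 | 0.950 |
| $\beta_A(\alpha)$ | 0 | 0.500 | 0.750 | 0.900 |
| $\beta_E(\alpha)$ | 0 | 0.086 | 0.250 | 0.468 |

Table 1: Best efficiencies that can be guaranteed in polynomial time, uniformly in $p$, with $\alpha p$ support points (assuming P ≠ NP).

**Remark 1** When $\alpha$ is an integer, repeating each point of the saturated design in (a) $\alpha$ times gives an exact design with $\alpha p$ observations and efficiency one. The $\beta_\phi(\alpha)$ are then also the best constant approximation ratios for exact design with replications allowed. In particular, for $N=p$ the $A$- and $E$-criteria admit no constant-factor approximation unless P = NP.

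### 4.2 Largest subdeterminants and simplices

Nikolov (2015) approximates the largest absolute value of a $p\times p$ subdeterminant of a $p\times\ell$ matrix within a factor $\mathrm e^{p/2+o(p)}$. He obtains the same factor for the volume of the largest simplex in the convex hull of finitely many points of $\mathbb R^p$.

**Corollary 2** *For every $1\le c<\sqrt{\mathrm e}$, both problems are NP-hard to approximate within a factor $c^p$.*

*Proof.* Use the finite version of Theorem 2 with $\alpha=1$, taking the unit vectors as columns. In case (a) the largest subdeterminant is $1$. In case (b), the uniform design on any $p$ columns shows that their determinant has modulus at most $(1/\mathrm e+\eta)^{p/2}$.

For simplices, add the origin to the list. A largest simplex can be chosen with vertices in the list. By Laplace expansion, $p!$ times its volume lies between the largest subdeterminant and $p+1$ times that number. Take $\eta$ small and $p$ large, the latter by increasing $s$. ∎

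## 5 Conclusion

For the $D$-, $A$- and $E$-criteria, and assuming P ≠ NP, we have determined the efficiency that polynomial-time algorithms can guarantee with a fixed number of support points per parameter. The difficulty lies entirely in the choice of the support. In our instances there is one design variable, the directional derivative is easy to maximize, and an optimal design is given. The models are constructed for the proof, and the theorem does not exclude better results for structured families of models.

Two questions remain open.

(i) The ratio $\alpha$ is fixed throughout. We do not know whether it is NP-hard to find an optimal design with $o(p^2)$ points when a saturated one exists. Such a result would show that Carathéodory's reduction is essentially the best possible.

(ii) Inequality (11) is available for any finite set of test functions. If $J(\psi)=\int\psi\,d\mu_\alpha$ for every convex test function, the Marchenko–Pastur bound would extend to all of Kiefer's criteria. Lemma 4 establishes only the cases needed here.

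## Appendix A: The exchange bound

We prove Theorem 1(i), following Fedorov (1972) and Madan et al. (2019). Put $N=p+\lceil p^2/\epsilon\rceil$. Let $\xi$ be a nonsingular design that is uniform on $x_1,\dots,x_N$, with repetitions allowed, and put $d(x,x')=f^\top(x)[NM(\xi)]^{-1}f(x')$. Replacing $x_i$ by $x$ multiplies the determinant by

$$[1-d(x_i,x_i)][1+d(x,x)]+d^2(x_i,x).$$

The sum of these factors over $i$ is $N-p+(N-p+1)d(x,x)$, and $F(\xi,x)=Nd(x,x)-p$. Some exchange therefore multiplies the determinant by more than $1+1/N^2$ whenever

$$F(\xi,x)>\frac{p^2-p+1}{N-p+1}.$$

This threshold is smaller than $\epsilon[1-1/(2p)]$. By Markov's inequality for the polynomial $F(\xi,\cdot)+p$, there is a fixed rational grid of polynomial size such that $\xi$ is $\epsilon$-optimal as soon as no grid point exceeds the threshold.

Start from a nonsingular design chosen within the support of $\xi^\circ$. The negative logarithm of its determinant is polynomially bounded, and determinants never exceed one. The number of exchanges is thus polynomial. ∎

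## Appendix B: Spectral mass near the lower edge

We prove Lemma 4(ii). Put $\lambda=[\beta_E(\alpha)+\lambda_1]/2$ and $\varrho=[\lambda_1-\beta_E(\alpha)]/4$, and let $\varepsilon=\mu([0,\lambda_1])$. Constants denoted by $C$ depend only on $\alpha$ and $\lambda_1$.

**Bounded families.** Suppose first that $\|S(I)\|\le K$ and $\|S^*(I)\|\le K$, with $K\ge1$. We show that

$$K\varepsilon\ge c_1\tag{12}$$

for some $c_1=c_1(\alpha,\lambda_1)>0$. By positivity and duality, $S$ and $S^*$ have norm at most $K$ for both the operator norm and the trace norm.

Let $\Pi$ be the spectral projection of $YY^*$ on $(\lambda_1,\infty)$, and put

$$R_0(w)=\mathsf E[\Pi(YY^*-w)^{-1}],\qquad Q_0(w)=I-\mathsf E[Y^*\Pi(YY^*-w)^{-1}Y].$$

These functions are analytic near the disc $|w-\lambda|\le\varrho$ and have operator norm at most $C$ on it. The map $\mathsf E$ contracts both norms. At non-real points of the disc we therefore have

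$$\|R\|+\|Q\|\le\frac C{|\mathrm{Im}\,w|},\qquad\|R-R_0\|_1+\|Q-Q_0\|_1\le\frac{C\varepsilon p}{|\mathrm{Im}\,w|}.$$

Consider the analytic functions

$$Z_1=S(Q_0)R_0-I-wR_0,\qquad Z_2=[I+S^*(R_0)]Q_0-I.$$

Subtracting (6) gives $\|Z_i(w)\|_1\le CK\varepsilon p/|\mathrm{Im}\,w|^2$. On the boundary of the disc, $|(w-\lambda)^2-\varrho^2|=2\varrho|\mathrm{Im}\,w|$. The maximum principle, applied to $[(w-\lambda)^2-\varrho^2]^2Z_i(w)$, then yields

$$\|Z_i(\lambda)\|_1\le CK\varepsilon p,\qquad i=1,2.\tag{13}$$

From now on all functions are evaluated at $w=\lambda$, where $R_0\succeq0$ and $Q_0$ is Hermitian. Put

$$\hat Q=[I+S^*(R_0)]^{-1},\qquad\hat R=R_0(I+\lambda R_0)^{-1}.$$

Multiplying the definition of $Z_1$ on the right by $(I+\lambda R_0)^{-1}$ gives $\mathrm{trace}[S(Q_0)\hat R]\ge p-\|Z_1\|_1$.

To replace $Q_0$ by $\hat Q$, note that $\hat Q^{-1/2}(Q_0-\hat Q)\hat Q^{-1/2}$ is Hermitian and similar to $\hat Q^{-1}(Q_0-\hat Q)=Z_2$. Its trace norm is the sum of the moduli of the eigenvalues of $Z_2$, which is at most $\|Z_2\|_1$. Also, $0\preceq\hat R\preceq R_0$ implies $\|\hat Q^{1/2}S^*(\hat R)\hat Q^{1/2}\|\le1$. Hence

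$$|\mathrm{trace}[S(Q_0-\hat Q)\hat R]|=|\mathrm{trace}[(Q_0-\hat Q)S^*(\hat R)]|\le\|Z_2\|_1,$$

and (13) gives

$$\mathrm{trace}[S(\hat Q)\hat R]\ge p\,(1-CK\varepsilon).\tag{14}$$

Hölder's inequality gives, for $\rho,y\ge0$,

$$(1+\sqrt{y\rho})^2\ge(\lambda^{1/3}+y^{1/3})^3\,\frac{\rho}{1+\lambda\rho}.$$

Apply Lemma 3 to $R_0$ and use (14). We obtain

$$(\lambda^{1/3}+y^{1/3})^3\,(1-CK\varepsilon)\le1+\alpha y.\tag{15}$$

If $\alpha>1$, the choice $y=\lambda/(\sqrt\alpha-1)^3$ gives

$$(\lambda^{1/3}+y^{1/3})^3-\alpha y=\lambda/\beta_E(\alpha)>1.$$

If $\alpha=1$, the same difference exceeds $1$ for large $y$. In both cases (15) implies (12).

**General families.** For $K\ge1$, let $P_1$ and $P_2$ be the spectral projections of $S(I)$ and $S^*(I)$ on $[0,K]$, and let $n(K)$ be the sum of their coranks. Both matrices have trace at most $p$, so

$$\sum_{j\ge1}2^jn(2^j)\le4p.$$

With $j_0=\lceil8/c_1\rceil$, there is therefore a $K\in\{2,4,\dots,2^{j_0}\}$ such that $Kn(K)\le c_1p/2$.

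The family $(P_1B_lP_2)$ is admissible and satisfies the bounds assumed for (12). Let $Y'$ be its free model and $\mu'$ the corresponding distribution. The difference $Y-Y'=(I-P_1)Y+P_1Y(I-P_2)$ has rank at most $n(K)$, measured by $\mathrm{trace}\otimes\tau$. The min–max principle for singular values gives $\mu'([0,\lambda_1])\le\varepsilon+n(K)/p$. By (12),

$$c_1\le K\varepsilon+c_1/2,$$

and so $\varepsilon\ge c_1\,2^{-j_0-1}$. ∎
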